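# Variational predictive resampling tracks posterior modes and tails in smooth identifiable models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational predictive resampling (VPR) generates a parameter draw by alternating mean-field fits with the imputation of new observations. Its authors proved its accuracy in a Gaussian location model and left non-conjugate and multimodal posteriors open. We treat both cases for smooth identifiable models with bounded log-likelihood derivatives on a compact box of fixed dimension, using globally optimised truncated Gaussian mean-field fits.

For every data set of large size $n$, an event away from the boundary with posterior probability $e^{-H}$ has VPR probability at least $\exp\{-H-C(H+\log n)^{1/3}\log^3 n\}$. The exponent $1/3$ is optimal. VPR overestimates the log-probability by at most a polylogarithmic term if the variational variances stay small, which is automatic in logistic regression with a non-singular design and can always be enforced by clipping. Under an additional non-degeneracy condition, the two densities agree up to a constant factor, even in exponentially small tails and secondary modes. For one non-degenerate mode, the total variation error is $O(n^{-1/2})$. For several, we identify the limiting mode weights in the absence of ties, and we show that reweighting reaches any fixed accuracy with a number of paths that does not grow with $n$.

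## 1 Introduction

Mean-field variational inference (MF-VI) is among the cheapest ways to approximate a Bayesian posterior. A Gaussian mean-field fit, however, ignores dependence, settles on one mode, and has tails unrelated to those of the likelihood.

Battaglia et al. [1] proposed using the fit only to predict. Their variational predictive resampling (VPR) imputes an observation from the variational predictive, refits, and repeats until the imputed data determine the parameter. This is an instance of predictive resampling [2], which returns the exact posterior when the exact predictive is used [3]. They proved that VPR recovers posterior dependence in a Gaussian location model. They then raised two questions: how close VPR is to the posterior in non-conjugate models, and what can be done for multimodal posteriors, where they pointed to richer variational families.

We show that, in smooth identifiable models on a compact box, VPR with globally optimised mean-field fits already follows the global shape of the posterior. Each fit sees one mode, but an unlikely run of imputed data can move the fit to another. The probability of such a run is close to the posterior mass of the other mode. The same mechanism produces the tails. We quantify this at three levels of precision.

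1. **Arbitrary data.** Away from the boundary, the error in a log-probability is at most its cube root, up to logarithmic factors (Theorem 3.2 and Corollary 3.3). Nothing is assumed about the shape of the posterior or the origin of the data. The cube root cannot be improved (Theorem 3.4).
2. **Regular points.** Under a non-degeneracy condition that allows jumps between modes, the ratio of the two densities is bounded above and below uniformly in $n$ (Theorem 3.5).
3. **The bulk.** With one non-degenerate mode, VPR converges in total variation. With several and no ties, it has the correct shape within each mode and explicit limiting weights (Theorem 3.7). A computable reweighting corrects these weights (Theorem 3.8).

In the first two statements, the bounds on underestimation need no control of the variational variances. The bounds on overestimation require them to stay small.

Section 2 fixes the setting, Section 3 states the results and relates them to earlier work, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in Appendix A.

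## 2 Background

### 2.1 Bayesian inference

Let $\Theta\subset\mathbb R^d$ be a compact box and $\Theta_0$ a compact subset of its interior. Let $\pi$ be a prior density, let $P_\theta$ have density $p(y\mid\theta)$, and put $\ell(y,\theta)=\log p(y\mid\theta)$. The following is assumed throughout.

**Assumption 2.1.** The functions $\log\pi$ and $\ell(y,\cdot)$ are $C^3$ on $\Theta$, and their derivatives of orders one to three are bounded by $M$, uniformly in $y$. Moreover, $\mathrm{TV}(P_\theta,P_\vartheta)\ge|\theta-\vartheta|/M$ for all $\theta,\vartheta\in\Theta$.

In regression, $y$ includes the covariate, whose law is free of $\theta$ and may be the empirical law of the observed covariates. We take one of the $P_\theta$ as dominating measure, so that $\ell$ is bounded.

Positive constants $c,C,v_0,n_0$ depend only on $\Theta,\Theta_0,M$ and, where it appears, a constant $\kappa$. In particular, they do not depend on the data. All statements are for $n\ge n_0$.

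Put $K_\theta(\vartheta)=\int\ell(y,\vartheta)\,P_\theta(dy)$. Assumption 2.1 and Pinsker's inequality give $\nabla K_\theta(\theta)=0$, $\nabla^2K_\theta(\theta)\preceq-cI$ and

$$
c|\vartheta-\theta|^2\le K_\theta(\theta)-K_\theta(\vartheta)\le C|\vartheta-\theta|^2,\qquad \|K_\theta-K_\vartheta\|_{C^2}\le C|\theta-\vartheta|.\tag{1}
$$

The observations $y_{1:n}$ are arbitrary and fixed. Given imputed observations $Y_1,Y_2,\dots$, write $n_k=n+k$, $\ell_k=\ell(Y_k,\cdot)$ and

$$
f_n=\frac1n\sum_{j=1}^n\ell(y_j,\cdot),\qquad \psi_k=\log\pi+nf_n+\sum_{i=1}^k\ell_i,\qquad Z_k=\int_\Theta e^{\psi_k}.
$$

The posterior after $k$ imputations is $\pi_k=e^{\psi_k}/Z_k$, and its predictive is $p_k(y)=\int p(y\mid\vartheta)\pi_k(d\vartheta)$. The target is $\pi_0=\pi(\cdot\mid y_{1:n})$.

### 2.2 Variational inference

The variational family consists of the laws $\mathcal N(m,\mathrm{diag}(s_i^2))$ conditioned on $\Theta$, with $m\in\Theta$ and $0<s_i\le\bar s$. The clipping level $\bar s$ is any number in $[n^{-1/2}\log n,\infty]$. The value $\bar s=\infty$ means no clipping, and $s_i=\infty$ denotes a uniform factor.

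Write $q(g)=\int g\,dq$. The evidence lower bound (ELBO) is

$$
\mathcal L_k(q)=q(\psi_k)-q(\log q).
$$

Let $q_k$ be a global maximiser, chosen as a measurable function of $\psi_k$, and put $\mathcal L_k^*=\mathcal L_k(q_k)$. The variational predictive is $\tilde p_k(y)=\int p(y\mid\vartheta)q_k(d\vartheta)$.

Let $v_k=\operatorname{tr}\operatorname{Cov}(q_k)$, and let $v$ be the supremum of $v_k$ over all $k$ and all imputed values. Our upper bounds require $v$ to be small. The next lemma gives three ways to ensure this, of which only the first uses clipping.

**Lemma 2.2.**

(i) Always $v\le d\bar s^2$.

(ii) Suppose that each $\ell(y,\cdot)$ is concave in each coordinate separately, and that $\partial_{ii}f_n\le-\beta<0$ for all $i$. Then $v\le2d/(\beta n)$ for $n\ge2M/\beta$.

(iii) Fix the model. Suppose that no uniform limit of convex combinations of the functions $\ell(y,\cdot)$ is constant on an axis-parallel chord of $\Theta$. Then $v\to0$ as $n\to\infty$, uniformly in the data.

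### 2.3 Predictive resampling

VPR [1, Algorithm 2] draws $Y_{k+1}\sim\tilde p_k$ for $k=0,1,\dots$. Let $\tilde{\mathbb P}$ be the law of this path. Let $\mathbb P_\theta$ be the law under which the $Y_k$ are i.i.d. from $P_\theta$.

We say that the path has limit $\theta_\infty$ if $\psi_k/n_k\to K_{\theta_\infty}$ uniformly. In that case the maximum likelihood estimate and the variational mean, the two outputs considered in [1], both converge to $\theta_\infty$, by (1) and Lemma A.1(a). The VPR posterior $\Pi_\infty$ is the law of $\theta_\infty$ under $\tilde{\mathbb P}$. Any paths without a limit are assigned to an extra point outside $\Theta$.

## 3 Global accuracy of variational predictive resampling

### 3.1 Existence and density of $\Pi_\infty$

Define

$$
r_k=\frac{\tilde p_k}{p_k},\qquad \Lambda_N=\prod_{k<N}r_k(Y_{k+1}),\qquad \Lambda_\infty=\limsup_N\Lambda_N,\qquad R(\theta)=\mathbb E_\theta\Lambda_\infty .
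$$

**Proposition 3.1.** On the interior of $\Theta$, the law $\Pi_\infty$ has density $R(\theta)\pi_0(\theta)$. If $v\le v_0$, the path has a limit $\tilde{\mathbb P}$-almost surely.

Thus $R$ is the relative error of VPR. The quantity $-\log\Lambda_N$ is the cumulative log-loss of the variational predictives minus that of the Bayesian predictives. Bounding $R(\theta)$ is therefore a problem about prediction regret on data from $P_\theta$, which may conflict strongly with the observed data.

### 3.2 Posterior approximation for arbitrary data

Let $D(\theta)=\log\{\max\pi_0/\pi_0(\theta)\}$ be the depth of $\theta$ in the posterior. It always satisfies $0\le D(\theta)\le Cn$.

**Theorem 3.2.** For every data set and every $\theta\in\Theta_0$,

$$
\log R(\theta)\ge-C\{D(\theta)+\log n\}^{1/3}\log^3n.
$$

If $v\le v_0$, then also

$$
\log R(\theta)\le C(\log n+nv).
$$

**Corollary 3.3.** Suppose that $nv\le\log^3n$, which holds for example when $\bar s=n^{-1/2}\log n$. For every data set and every Borel set $A\subset\Theta_0$ with $\pi_0(A)=e^{-H}>0$,

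$$
|\log\Pi_\infty(A)-\log\pi_0(A)|\le C(H+\log n)^{1/3}\log^3n.\tag{2}
$$

The lower bound on $\Pi_\infty(A)$ in (2) holds without the condition on $v$.

Since $D\le Cn$, Theorem 3.2 also shows that whenever $v\to0$,

$$
\sup_{A\subset\Theta_0:\ \pi_0(A)>0}\ \frac1n\,|\log\Pi_\infty(A)-\log\pi_0(A)|\to0 .
$$

VPR then has the same large deviations on $\Theta_0$ as the posterior, whatever modes or ridges the posterior has.

**Theorem 3.4.** There is a model with $d=3$ satisfying Assumption 2.1, with $0$ interior to $\Theta$, and a data set for every large multiple $n$ of four, such that for every $\bar s$ we have $v\le C/n$ and

$$
cn\le D(\theta)\le Cn,\qquad \log R(\theta)\le-cn^{1/3}\qquad\text{for all }|\theta|\le1/n.
$$

Hence the exponent $1/3$ in Theorem 3.2 and Corollary 3.3 cannot be lowered.

### 3.3 Bounded relative error

Call a function $F$ on $\Theta$ **$\kappa$-peaked** at $z_1,\dots,z_J$ if these points are at distance at least $\kappa$ from one another and from $\partial\Theta$, and

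$$
\nabla F(z_j)=0,\qquad \nabla^2F(z_j)\preceq-\kappa I,\qquad F(\vartheta)\le\max_j\{F(z_j)-\kappa|\vartheta-z_j|^2\}\ \text{ on }\Theta.
$$

Under $\mathbb P_\theta$, the function $\psi_k/n_k$ follows the deterministic path

$$
F_t=(1-t)f_n+tK_\theta,\qquad t=k/n_k.
$$

Call $\theta$ **$\kappa$-regular** if, for every $t\in[0,1]$, the function $F_t$ is $\kappa$-peaked at points whose $K_\theta$-values differ pairwise by at least $\kappa$.

This holds for some $\kappa$ if, for every $t$, the global maximisers of $F_t$ are interior, are non-degenerate, and have distinct values of $K_\theta$. By Lemma A.2 and compactness of $[0,1]$, one $\kappa$ then serves for all nearby $\theta$ and all $C^2$-nearby $f_n$. The maximiser may jump as $t$ increases, and $D(\theta)$ may be of order $n$.

**Theorem 3.5.**

(i) If $\theta$ is $\kappa$-regular, then $R(\theta)\ge c$. If also $v\le v_0$, then $R(\theta)\le C$.

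(ii) If $f_n$ is $\kappa$-peaked at a single point $z$, then $\mathrm{TV}(\Pi_\infty,\pi_0)\le Cn^{-1/2}$. If also $v\le v_0$, then

$$
|\log R(\theta)|\le C(|\theta-z|+n^{-1/2})\qquad\text{for }|\theta-z|\le c.
$$

### 3.4 Competing modes

In this subsection the model is fixed, $n\to\infty$, and no condition on $v$ is needed.

**Assumption 3.6.** We have $f_n\to f$ in $C^2$. The global maximisers $z_1,\dots,z_J$ of $f$ are interior, with $H_j=-\nabla^2f(z_j)\succ0$. For small disjoint balls $U_j$ around them, the limits $h_j=\lim_n(\max_{U_j}\psi_0-\max_\Theta\psi_0)$ exist in $[-\infty,0]$.

Below, $j$ ranges over the indices with $h_j>-\infty$. Laplace's method gives $\pi_0(U_j)\to w_j$, where $w_j\propto e^{h_j}(\det H_j)^{-1/2}$. The corresponding mean-field scores are

$$
a_j=h_j-\tfrac12\sum_{i=1}^d\log(H_j)_{ii}.
$$

The *leader process* draws $Y_{k+1}$ from $P_{z_{j_k}}$, where $j_k$ maximises $a_j+\sum_{l\le k}\ell(Y_l,z_j)$. We say that it has no ties if this maximiser is almost surely unique for each $k\ge0$. Let $W_j$ be the probability that $j_k=j$ for all large $k$.

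**Theorem 3.7.** Suppose that Assumption 3.6 holds and the leader process has no ties. Then $\sum_jW_j=1$, $\ 0<W_j\le e^{a_j-\max_ia_i}$, and

$$
\mathrm{TV}\Big(\Pi_\infty,\ \sum_jW_j\,\pi_0(\cdot\mid U_j)\Big)\to0.
$$

Any discrepancy between $W_j$ and $w_j$ can be removed by reweighting. Run $L$ independent paths to a finite horizon $N$. On each path, draw $\theta\sim q_N$ and compute

$$
\omega=\frac{e^{\psi_N(\theta)}}{q_N(\theta)\prod_{k<N}\tilde p_k(Y_{k+1})}.
$$

Return one of the $L$ draws with probability proportional to $\omega$, and call its law $\Pi_{N,L}$.

**Theorem 3.8.** Suppose that Assumption 3.6 holds, and let $N\to\infty$ with $n$, however slowly. Then

$$
\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \mathrm{TV}(\Pi_{N,L},\pi_0)=0.
$$

By comparison, Lemma A.3 shows that sampling from $q_0$ requires exponentially many draws in $n$ to visit a second mode.

### 3.5 Positioning in the literature

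The closest result is the Gaussian location theorem of Battaglia et al. [1], which rests on closed-form recursions. Their existence theory uses the criterion of Battiston and Cappello [4] and assumes rates for the variational updates. Proposition 3.1 assumes no such rates.

For the parametric martingale posteriors of Holmes and Walker [5], Fong and Yiu [6] prove Bernstein–von Mises results. Concentration and calibration are studied in [7, 8], and drift under resampling in [9]. We know of no earlier result comparing an approximate predictive-resampling law with a specified posterior in relative error on exponentially small sets. Refitting on all the data matters here. A scheme that retains only a point estimate cannot satisfy (2) on two data sets that share the estimate but whose log-likelihood ratios differ by order $n$. Large deviations of the exact posterior are treated, for example, by Shalizi [10].

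For multimodal problems, the posterior bootstrap [11] also samples by optimising random objectives, but its target is a different, nonparametric posterior. Laplace mixtures [12] and post-sampling reweighting [13] represent the modes simultaneously, whereas each VPR fit represents one.

Several of our tools come from online learning. Lemma A.1(b) is the be-the-leader inequality [14]. Regret has been studied for online variational inference [15] and for plug-in codes [16]. The random tilt in the proof of Theorem 3.2 adapts follow-the-perturbed-leader and its smoothing interpretation [14, 17, 18]. Here the algorithm is not perturbed: the perturbation is a change of measure, and balancing its entropy cost against the regret gives the cube root. The weight $\omega$ is an importance weight on an extended space, in the manner of [19].

## 4 Examples

### 4.1 Non-conjugate model: logistic regression

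Take bounded covariates whose empirical second-moment matrix is bounded below, and impute covariates by the bootstrap, as in [1]. With a Gaussian prior restricted to $\Theta$, Assumption 2.1 holds. Lemma 2.2(ii) gives $v\le C/n$, so Corollary 3.3 applies without clipping.

Each $F_t$ is strongly concave. Hence $\theta$ is regular whenever the maximisers of $F_t$ stay away from $\partial\Theta$. At such points, VPR has the posterior density up to a constant factor.

### 4.2 Two modes

For the Cauchy location model with observations split equally between $\pm a$, $a>1$, the average log-likelihood is, up to a constant,

$$
f(\vartheta)=-\tfrac12\log\{(\vartheta^2+1-a^2)^2+4a^2\}.
$$

Let $\Theta$ contain the two maximisers $\pm\sqrt{a^2-1}$ in its interior. Both are regular, because the tie at $t=0$ is between points with different $K_\theta$-values, and the maximiser of $F_t$ is unique and non-degenerate for $t>0$.

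Theorem 3.5(i) therefore applies near both modes for every data set with $f_n$ close to $f$. With a small fixed clipping level, VPR recovers the mass of the lighter mode up to a constant factor, even when that mass is exponentially small.

The weights of Theorem 3.7 can sometimes be computed. Suppose that $J=2$, that $\ell(Y,z_2)-\ell(Y,z_1)$ takes only the values $\pm\lambda$, and that $i\lambda<a_1-a_2<(i+1)\lambda$ for an integer $i\ge0$. A gambler's-ruin calculation gives

$$
W_2=e^{-(i+1)\lambda}/(1+e^{-\lambda}).
$$

This is a step function of $h_2-h_1$, whereas $w_2$ is strictly increasing in $h_2-h_1$. In this case exact weights require a correction such as Theorem 3.8.

### 4.3 A ring of modes

The following model proves Theorem 3.4. Take $\Theta=[-2,2]^3$ with the uniform prior. Let $\mathbf e=(1,1,1)/\sqrt3$ and write $\vartheta=\vartheta_\perp+\vartheta_\parallel\mathbf e$ with $\vartheta_\perp\perp\mathbf e$. An observation $(x,b,b')$ has three independent components:

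- $x$ lies on the unit circle of $\mathbf e^\perp$, with density proportional to $\exp(x\cdot\vartheta)$;
- $b$ is Bernoulli with logit $2|\vartheta_\perp|^2$;
- $b'$ is binomial with $2m_0$ trials and logit $\vartheta_\parallel$, where $m_0$ is a large constant.

Choose data with $\sum_jx_j=0$, $\sum_jb_j=3n/4$ and $b'_j=m_0$ for all $j$. The maximisers of the likelihood form circles around the origin. Data imputed from $P_0$ preserve the symmetry on average, so the fit keeps moving around a circle and accumulates regret.

## 5 Discussion

In the models considered here, a unimodal mean-field family is enough for VPR to recover the global shape of a posterior. With small variational variances, the error in log-density is at most a cube root up to logarithms, is bounded at regular points, and vanishes near a single non-degenerate mode.

The results concern the ideal algorithm, in which the ELBO is maximised globally. Jumps between modes depend on this, and we make no claim for the warm-started stochastic-gradient implementation of [1]. Apart from Theorem 3.8, the horizon is infinite.

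The dimension is fixed, and we have not tracked how the constants depend on it. Assumption 2.1 excludes unbounded scores, including Gaussian noise, and non-identifiable models such as mixtures with label switching. We do not know whether the condition on $v$ can be removed from the upper bounds.

## References

[1] L. Battaglia, S. Cortinovis, C. Holmes, D. T. Frazier and J. Jewson. Variational predictive resampling. arXiv:2605.11168, 2026.

[2] E. Fong, C. Holmes and S. G. Walker. Martingale posterior distributions. *J. R. Stat. Soc. B*, 85, 2023.

[3] J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, 1949.

[4] M. Battiston and L. Cappello. Bayesian predictive inference beyond martingales. arXiv:2507.21874, 2025.

[5] C. Holmes and S. G. Walker. Statistical inference with exchangeability and martingales. *Phil. Trans. R. Soc. A*, 381, 2023.

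[6] E. Fong and A. Yiu. Asymptotics for parametric martingale posteriors. arXiv:2410.17692, 2024.

[7] D. T. Frazier and H. Wang. Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455, 2026.

[8] H. Wang, E. Fong and D. T. Frazier. Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622, 2026.

[9] D. Cho, Y. Yoon, M. E. Khan and J. Lee. Variational wrapper for predictive resampling. arXiv:2612.26240, 2026.

[10] C. R. Shalizi. Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.*, 3, 2009.

[11] E. Fong, S. Lyddon and C. Holmes. Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap. *ICML*, 2019.

[12] M. Egéa, H. Gu, D. Rudolf and B. Sprungk. Multi-modal Laplace-based sampling. arXiv:2611.03773, 2026.

[13] P. Monmarché. General-purpose post-sampling reweighting method for multimodal target measures. arXiv:2602.12027, 2026.

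[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71, 2005.

[15] B.-E. Chérief-Abdellatif, P. Alquier and M. E. Khan. A generalization bound for online variational inference. *ACML*, 2019.

[16] P. Grünwald and S. de Rooij. Asymptotic log-loss of prequential maximum likelihood codes. *COLT*, 2005.

[17] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[18] A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *ALT*, 2020.

[19] R. M. Neal. Annealed importance sampling. *Stat. Comput.*, 11, 2001.

[20] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

## A Proofs

### A.1 Preliminary lemmas

Let $\mathcal F_k=\sigma(Y_{1:k})$ and $G_k=\log Z_k-\mathcal L_k^*=\mathrm{KL}(q_k\|\pi_k)$.

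For a member $q$ of the variational family, put $\tilde s_i=\min(s_i,1)$. Its $i$th factor has density at most $C/\tilde s_i$ and second moment about $m_i$ at most $C\tilde s_i^2$. Hence its entropy satisfies

$$
-q(\log q)=\sum_i\log\tilde s_i+O(1).\tag{3}
$$

Let $\zeta_k$ be a sum of $k$ martingale differences that are functions on $\Theta$ with $C^3$ norm at most $C$. Azuma's inequality on a grid of mesh $c/k$ gives

$$
\Pr(\|\zeta_k\|_{C^2}>x)\le Ck^de^{-cx^2/k},\qquad x\ge1.\tag{4}
$$

**Lemma A.1.** On every path:

(a) $G_k\le C\log n_k$ and $q_k(\psi_k)\ge\max\psi_k-C\log n_k$.

(b) $q_k(\ell_{k+1})\le\mathcal L^*_{k+1}-\mathcal L^*_k\le q_{k+1}(\ell_{k+1})$.

(c) With $\iota_k=\mathcal L^*_{k+1}-\mathcal L^*_k-q_k(\ell_{k+1})\ge0$,

$$
\log\Lambda_N\le G_0+\sum_{k<N}(Cv_k-\iota_k).
$$

*Proof.* The function $\psi_k$ is $Cn_k$-Lipschitz. Centring $q$ at its maximiser, with $s_i=1/n_k$, gives $\mathcal L_k^*\ge\max\psi_k-C\log n_k$. Entropies are at most $C$, and $\log Z_k\le\max\psi_k+C$. This proves (a).

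For (b), use $\mathcal L_{k+1}(q)=\mathcal L_k(q)+q(\ell_{k+1})$ at $q_k$ and at $q_{k+1}$.

For (c), $\ell$ is bounded and Lipschitz, so

$$
\log\tilde p_k(Y_{k+1})\le q_k(\ell_{k+1})+C\operatorname{Var}_{q_k}(\ell_{k+1})\le q_k(\ell_{k+1})+Cv_k.
$$

Sum over $k$, and use $p_k(Y_{k+1})=Z_{k+1}/Z_k$ and $G_N\ge0$. ∎

**Lemma A.2.** Let $F$ be $\kappa$-peaked at $z_1,\dots,z_J$, with $C$-Lipschitz Hessian. For each small enough constant $\rho>0$ there are constants $\varepsilon,\kappa'>0$ with the following property. If $\|\tilde F-F\|_{C^2}\le\varepsilon$, then $\tilde F$ is $\kappa'$-peaked at its maximisers $\tilde z_j$ over the balls $U_j=B(z_j,\rho)$, and

$$
|\tilde z_j-\theta|\le2|\nabla\tilde F(\theta)|/\kappa\qquad\text{for }\theta\in U_j.
$$

*Proof.* For small $\rho\le\kappa/4$ and small $\varepsilon$, we have $\nabla^2\tilde F\preceq-\kappa I/2$ on $U_j$. Thus $|\tilde z_j-z_j|\le4\varepsilon/\kappa<\rho$, so $\tilde z_j$ is a critical point. Strong concavity gives the displayed bound and quadratic decay on $U_j$.

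Outside the balls, $\tilde F\le\max\tilde F-\kappa\rho^2+2\varepsilon$. Since $\Theta$ is bounded, this gives the required decay there. ∎

When $\psi_k/n_k$ is peaked, its *lead* $\Delta_k$ is the difference between the two largest peak values of $\psi_k$. The lead is infinite if there is one peak.

**Lemma A.3.** Suppose that $\psi_k/n_k$ is $\kappa$-peaked and $n_k\ge C$.

(a) We have $G_k\le C$ and $\max\pi_k\le Cn_k^{d/2}$. Every scale of $q_k$ lies between $cn_k^{-1/2}$ and $Cn_k^{-1/2}$. The location of $q_k$ is within $Cn_k^{-1/2}$ of a peak $z_j$ with $\psi_k(z_j)\ge\max\psi_k-C$.

(b) If $z$ is a highest peak, then $\tilde p_k(y)/p(y\mid z)$ and $p_k(y)/p(y\mid z)$ both equal $1+O(n_k^{-1}+e^{-\Delta_k})$, uniformly in $y$.

*Proof.* Write $t=n_k$ and drop the index $k$. The number of peaks is at most $C$.

We have $\psi\ge\psi(z)-Ct|\cdot-z|^2$. Testing the ELBO at $m=z$, $s_i=t^{-1/2}$, and using peakedness for the upper bound, gives

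$$
\psi(z)-\tfrac d2\log t-C\le\mathcal L^*\le\log Z\le\psi(z)-\tfrac d2\log t+C.
$$

This proves the first two claims.

Let $\sigma=\max_i\tilde s_i$ at the optimum. The density bound for the widest factor gives $q(\min_j|\cdot-z_j|^2)\ge c\sigma^2$. By (3),

$$
ct\sigma^2\le q(\max\psi-\psi)\le\sum_i\log(\sqrt t\,\tilde s_i)+C.
$$

Hence $\sqrt t\sigma\le C$. It follows that $\sqrt t\,\tilde s_i\ge c$ for each $i$ and that $q(\max\psi-\psi)\le C$. By Markov's inequality, some point within $C/\sqrt t$ of $m$ has $\psi\ge\max\psi-C$. Peakedness now gives the rest of (a).

In particular, $m$ is at distance at least $\kappa/2$ from $\partial\Theta$. Differentiate the ELBO in $m$ and integrate by parts. All terms due to truncation are $O(e^{-ct})$, so $q(\nabla\psi)=O(e^{-ct})$. Expanding $\nabla\psi$ at $z_j$ gives

$$
\nabla^2\psi(z_j)\,q(\cdot-z_j)=O\big(1+t\,q(|\cdot-z_j|^2)\big)=O(1).
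$$

So the first and second moments of $q$ about $z_j$ are both $O(1/t)$. Taylor expansion of the likelihood gives $\tilde p(y)/p(y\mid z_j)=1+O(1/t)$. If $\Delta>C$, then $z_j=z$. Otherwise (b) is trivial, because $\ell$ is bounded.

For the posterior, take a small ball $U$ around $z$ on which $\nabla^2\psi\preceq-ctI$. Peakedness and the lower bound on $Z$ show that $U^c$ has posterior mass $O(e^{-\Delta}+e^{-ct})$. Conditionally on $U$, the second moment about $z$ is $O(1/t)$, and the divergence theorem shows that $\nabla\psi$ has mean $O(e^{-ct})$. The same two expansions complete the proof. ∎

Now fix $\theta\in\Theta_0$ and put $\xi_k=\sum_{i\le k}(\ell_i-K_\theta)$, so that

$$
\psi_k/n_k=F_{k/n_k}+(\xi_k+\log\pi)/n_k.
$$

Call step $k$ **good** if $\|\xi_k\|_{C^2}\le\varepsilon n_k$. In each proof, the constant $\varepsilon$ is taken small enough for the applications of Lemma A.2. Let $\tau$ be the first index from which all steps are good. By (4), $\tau$ is $\mathbb P_\theta$-almost surely finite and

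$$
\mathbb P_\theta(\tau=j)\le Ce^{-cn_j},\qquad j\ge1.\tag{5}
$$

Call step $k$ **settled** if

$$
\|r_k-1\|_\infty\le\frac C{n_k},\qquad \|p_k-p(\cdot\mid\theta)\|_\infty\le C\,\frac{1+|\nabla\psi_k(\theta)|}{n_k}.
$$

By Lemmas A.2 and A.3, a step is settled if $\psi_k/n_k$ is close to a peaked function, $\theta$ lies in the ball of the highest peak, and $\Delta_k\ge\log n_k$.

The function $K_\theta$ is $c$-peaked at $\theta$ alone. We may therefore fix a power of two $N_*\in[n,Cn]$ such that every good step $k\ge N_*$ is settled.

**Lemma A.4.** Let $I_k\in\{0,1\}$ be $\mathcal F_k$-measurable and zero unless step $k$ is settled. Then $X=\sum_kI_k\log r_k(Y_{k+1})$ converges $\mathbb P_\theta$-almost surely, and

$$
\log\mathbb E_\theta e^{aX}\le C\big(|\nabla f_n(\theta)|+n^{-1/2}\big)\qquad\text{for }|a|\le4.
$$

*Proof.* Since $\int(r_k-1)p_k=0$, at a settled step we have

$$
\Big|\int(r_k-1)\,dP_\theta\Big|+\|r_k-1\|_\infty^2\le Cb_k,\qquad b_k=\frac{1+n|\nabla f_n(\theta)|+|\nabla\xi_k(\theta)|}{n_k^2}.
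$$

Azuma's inequality gives $\|\nabla\xi_k(\theta)\|_{L^p}\le C\sqrt{pk}$ for $p\ge1$. Hence $\sum_k|\nabla\xi_k(\theta)|/n_k^2$ has $L^p$ norm at most $C\sqrt{p/n}$. Expanding the exponential shows that

$$
\log\mathbb E_\theta e^{C\sum_kb_k}\le C'\big(|\nabla f_n(\theta)|+n^{-1/2}\big).
$$

The terms of $X$ are $O(1/n_k)$ and have conditional means $O(b_k)$, so the series converges.

Taylor expansion gives $\mathbb E_\theta[r_k(Y_{k+1})^{2aI_k}\mid\mathcal F_k]\le e^{Cb_k}$. By the supermartingale property and Fatou's lemma, $\mathbb E_\theta e^{2aX-C\sum b_k}\le1$. The Cauchy–Schwarz inequality finishes the proof. ∎

Let $X^{(j)}$ be the sum of $\log r_k(Y_{k+1})$ over the good steps $k\ge\max(j,N_*)$. Then $\log\Lambda_\infty-\log\Lambda_{N_*}$ differs from $X^{(0)}$ by at most $C\tau$. Lemma A.4 and (5) give

$$
\mathbb E_\theta\exp\{c\,|\log\Lambda_\infty-\log\Lambda_{N_*}|\}\le C.\tag{6}
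$$

### A.2 Proof of Lemma 2.2

Part (i) holds because conditioning a Gaussian on an interval does not increase its variance.

For (ii), the $i$th factor $q$ of $q_k$ maximises $q(\bar\psi-\log q)$, where $\bar\psi$ is $\psi_k$ averaged over the other factors. We have $\bar\psi''\le-\beta n/2$. Suppose that $s_i^{-2}<\beta n/2$, so that $g=\bar\psi-\log q$ is strictly concave.

Let $P$ be the monic quadratic orthogonal in $L^2(q)$ to the affine functions. Its two roots lie in the interval. Subtracting from $g$ its affine interpolant at these roots shows that $q(Pg)<0$.

For $\eta>0$, the density proportional to $qe^{-\eta P}$ belongs to the family: its scale is smaller, and its location lies between $m_i$ and the midpoint of the roots. The derivative of the ELBO at $\eta=0$ is $-q(Pg)>0$, which contradicts optimality. Hence $s_i^2\le2/(\beta n)$.

If (iii) fails, there is a sequence with $n\to\infty$ along which one scale stays bounded below, $\psi_k/n_k\to F$ uniformly, and $q_k\to q$ weakly. Lemma A.1(a) gives $q(F)=\max F$. The support of $q$ contains an axis-parallel chord, so $F$ is constant on that chord, contrary to the hypothesis. ∎

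### A.3 Proof of Proposition 3.1

**Density.** Let $\mathbb P=\int\mathbb P_\theta\,\pi_0(d\theta)$. On $\mathcal F_N$ we have $d\tilde{\mathbb P}/d\mathbb P=\Lambda_N$. The Lebesgue decomposition for likelihood-ratio martingales [20, Theorem 4.3.5] states that, for every event $E$,

$$
\tilde{\mathbb P}(E)=\int_E\Lambda_\infty\,d\mathbb P+\tilde{\mathbb P}(E\cap\{\Lambda_\infty=\infty\}).
$$

Suppose that a path has an interior limit. The third-derivative bound upgrades the convergence of $\psi_k/n_k$ to $C^2$. Lemmas A.2 and A.3 then give $\|r_k-1\|_\infty=O(1/k)$ along that path.

Under $\tilde{\mathbb P}$, the increments of $\log\Lambda_k$ are bounded. Their conditional means $\mathrm{KL}(\tilde p_k\|p_k)$ and conditional variances are at most $C\|r_k-1\|_\infty^2$. Thus $\log\Lambda_k$ has a finite limit almost surely on the paths with an interior limit.

Take $E=\{\theta_\infty\in A\}$ with $A$ contained in the interior. The singular term vanishes, and $\theta_\infty=\theta$ almost surely under $\mathbb P_\theta$. Hence $\Pi_\infty(A)=\int_AR\,d\pi_0$.

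**Existence.** Let $z_k$ maximise $\psi_k$, and put $e_k=k^{-1}\sum_{i<k}q_i(|\cdot-z_k|^2)$. By (4), Azuma's inequality and the Borel–Cantelli lemma, $\tilde{\mathbb P}$-almost surely for all large $k$,

$$
\Big\|\psi_k-\sum_{i<k}\int K_\eta\,q_i(d\eta)\Big\|_{C^2}\le k^{2/3},
$$

$$
\sum_{i<k}q_i(\ell_{i+1})\ge\sum_{i<k}\iint K_\eta(\eta')\,q_i(d\eta)q_i(d\eta')-k^{2/3}.
$$

Lemma A.1(b) gives $\psi_k(z_k)\ge\mathcal L_0^*-C+\sum_{i<k}q_i(\ell_{i+1})$. Combine these inequalities, subtract $\sum_{i<k}\int K_\eta(\eta)q_i(d\eta)$, and use (1). For large $k$ we obtain

$$
e_k\le\frac Ck\sum_{i<k}v_i+Ck^{-1/3},\qquad \|\psi_k/k-K_{z_k}\|_{C^2}\le C\sqrt{e_k}+k^{-1/3}.\tag{7}
$$

If $v_0$ is small, the second bound makes $\psi_k/k$ strongly concave near $z_k$ and uniformly below its maximum elsewhere. Since $z_k$ maximises $\psi_k$ over a convex set, it follows that $\psi_k\le\psi_k(z_k)-ck|\cdot-z_k|^2$.

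Lemma A.1(a) now gives $v_k\le C\log k/k$ for large $k$, and (7) improves to $e_k=O(k^{-1/3})$. For $k\le k'\le2k$,

$$
|z_k-z_{k'}|^2\le2e_k+4e_{k'}=O(k^{-1/3}).
$$

Summing over dyadic scales shows that $z_k$ converges. By (7), the path has a limit. ∎

### A.4 Proof of Theorem 3.2

**Upper bound.** Put $\mathcal I=\sum_{k<N_*}\iota_k\ge0$. On $\{\tau=j\}$, Lemma A.1(c) gives

$$
\log\Lambda_\infty+\mathcal I\le G_0+C\sum_{k<\max(j,N_*)}v_k+X^{(j)}.\tag{8}
$$

By the Cauchy–Schwarz inequality, Lemma A.4 and (5), if $v\le v_0$ then

$$
\mathbb E_\theta(\Lambda_\infty e^{\mathcal I})^2\le n^C\sum_{j\ge0}e^{Cv(n+j)}\,\mathbb P_\theta(\tau=j)^{1/2}\le e^{C(\log n+nv)}.\tag{9}
$$

This implies the upper bound.

**Lower bound.** Write $\mathcal D=D(\theta)+\log n$. We construct a path law $\mathbb Q$ that is close to $\mathbb P_\theta$ in relative entropy and under which the regret is small.

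*Step 1: separating functions.* For $\vartheta\ne\vartheta'$, let $\chi$ be the function $\{\ell(\cdot,\vartheta)-\ell(\cdot,\vartheta')\}/|\vartheta-\vartheta'|$, centred under $P_\theta$. Pinsker's inequality and Assumption 2.1 give

$$
c|\vartheta-\vartheta'|\le\int\chi\,d(P_\vartheta-P_{\vartheta'})\le C|\vartheta-\vartheta'|\int|\chi|\,dP_\theta.
$$

Hence $\int\chi^2dP_\theta\ge c$.

Each $\chi$ is a centred average of a directional derivative along a segment. It is therefore Lipschitz, in supremum norm, in the direction and the two endpoints. So the class of these functions has a net of any fixed accuracy and of bounded size.

Rescaling a fine enough net gives centred functions $g_1,\dots,g_{d'}$, with $d'\le C$ and $\sum_a|g_a|\le1/2$, such that the functions $\Phi_a(\vartheta)=\int g_a(y)\ell(y,\vartheta)P_\theta(dy)$ satisfy

$$
c_1|\vartheta-\vartheta'|\le\max_a|\Phi_a(\vartheta)-\Phi_a(\vartheta')|\le C|\vartheta-\vartheta'|.\tag{10}
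$$

*Step 2: the tilted law.* Let $B_0$ be the least power of two that is at least $\mathcal D^{1/3}$. For each power of two $B$ with $B_0\le B<N_*$, put $\epsilon_B=\mathcal D^{1/6}B^{-1/2}\le1$.

Independently for each such $B$, draw $u$ uniformly from $[-\epsilon_B,\epsilon_B]^{d'}$. Given $u$, draw the block $Y_{B+1},\dots,Y_{2B}$ i.i.d. from $(1+u\cdot g)P_\theta$. Draw all other $Y_k$ independently from $P_\theta$. Let $\mathbb Q$ be the resulting path law, and let $\mathbb E$ denote expectation in this construction. Convexity of relative entropy gives

$$
\mathrm{KL}(\mathbb Q\|\mathbb P_\theta)\le\sum_BB\epsilon_B^2\le C\mathcal D^{1/3}\log n.\tag{11}
$$

*Step 3: regret within a block.* Fix $B$. Put $K^u=K_\theta+u\cdot\Phi$ and $\zeta_i=\sum_{l=1}^i(\ell_{B+l}-K^u)$. By Jensen's inequality,

$$
\mathbb E\log\tilde p_{B+i}(Y_{B+i+1})\ge\mathbb E\,q_{B+i}(K^u),\qquad 0\le i<B.
$$

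Given $\mathcal F_B$ and $u$, the variables $Y_{B+1},\dots,Y_{B+i}$ are exchangeable, and $q_{B+i}$ is a symmetric function of them. Lemma A.1(b) therefore gives, for $1\le i\le B$,

$$
\mathbb E(\mathcal L^*_{B+i}-\mathcal L^*_{B+i-1})\le\mathbb E\,q_{B+i}(\ell_{B+i})=\mathbb E\,q_{B+i}(K^u)+\frac1i\,\mathbb E\,q_{B+i}(\zeta_i).
$$

Sum both displays. The two sums of $q_{B+i}(K^u)$ differ by at most $C$, and the Bayesian predictives multiply to $Z_{2B}/Z_B$. With Lemma A.1(a), this yields

$$
\mathbb E\log\frac{\Lambda_{2B}}{\Lambda_B}\ge-C\log n-\sum_{i=1}^B\frac1i\,\mathbb E\,q_{B+i}(\zeta_i).\tag{12}
$$

*Step 4: smoothing by the tilt.* We claim that

$$
\mathbb E\,q_{B+i}(\zeta_i)\le C\mathcal D^{1/3}\log n.\tag{13}
$$

By (4), there is an event $E$ of probability at least $1-n^{-2}$ on which $\operatorname{Lip}(\zeta_i)\le C_1\sqrt{i\log n}$ for every $i$ in every block. Summing over the earlier blocks shows that, on $E$,

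$$
\operatorname{Lip}(\xi_B)\le CB_0+C\sum_{B'<B}\big(B'\epsilon_{B'}+\sqrt{B'\log n}\big)\le C_2\sqrt{B\mathcal D}.
$$

The event $E_B=\{\operatorname{Lip}(\xi_B)\le C_2\sqrt{B\mathcal D}\}$ thus contains $E$. It belongs to $\mathcal F_B$, which is independent of the current $u$.

Fix $i$ and put $\delta=2C_1c_1^{-1}\sqrt{i\log n}$. For $w\in\mathbb R^{d'}$, with coordinate vectors $\mathbf 1_a$, define

$$
\Psi_w=\psi_B+iK_\theta+w\cdot\Phi,\qquad V(w)=\max_\Theta\Psi_w,
$$

$$
\Gamma_a(w)=V(w+\delta\mathbf 1_a)+V(w-\delta\mathbf 1_a)-2V(w).
$$

The function $V$ is convex, so $\Gamma_a\ge0$. Put $\Gamma=\sum_a\Gamma_a(iu)$.

We first bound the mean of $\Gamma$. On $E_B$, if $|w|_\infty\le i\epsilon_B+\delta\le C\sqrt{B\mathcal D}$, every maximiser $\vartheta$ of $\Psi_w$ satisfies

$$
0\le\Psi_w(\vartheta)-\Psi_w(\theta)\le D(\theta)-cB|\vartheta-\theta|^2+C\sqrt{B\mathcal D}\,|\vartheta-\theta|.
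$$

Thus $|\vartheta-\theta|\le C\sqrt{\mathcal D/B}$. The one-sided partial derivatives of $V$ are values of $\Phi_a$ at maximisers, so they oscillate by at most $C\sqrt{\mathcal D/B}$ on this cube.

Along the $a$th coordinate, $\Gamma_a$ is the convolution of the measure $\partial_{aa}V$ with the kernel $(\delta-|\cdot|)_+$, whose integral is $\delta^2$. Averaging over the uniform variable $iu_a$ gives

$$
\mathbb E[\Gamma;E_B]\le C\,\frac{\delta^2\sqrt{\mathcal D/B}}{i\epsilon_B}\le C\mathcal D^{1/3}\log n.\tag{14}
$$

We next bound $q_{B+i}(\zeta_i)$ in terms of $\Gamma$. Let $\vartheta^*$ be a maximiser of $\Psi_{iu}$, chosen as a function of $(Y_{1:B},u)$, and put $\phi=V(iu)-\Psi_{iu}\ge0$. In the definition of $\Gamma_a(iu)$, bound one shifted maximum below by its value at $\vartheta$ and the other by its value at $\vartheta^*$. This gives

$$
\delta|\Phi_a(\vartheta)-\Phi_a(\vartheta^*)|\le\phi(\vartheta)+\Gamma\qquad\text{for all }a\text{ and }\vartheta.
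$$

Let $S=q_{B+i}(\zeta_i)-\zeta_i(\vartheta^*)$. By (10) and the choice of $\delta$, on $E$ we have

$$
S\le\tfrac12\{q_{B+i}(\phi)+\Gamma\}.
$$

Since $\psi_{B+i}=\Psi_{iu}+\zeta_i$, Lemma A.1(a) gives $q_{B+i}(\phi)\le S+C\log n$. Hence $S\le\Gamma+C\log n$ on $E$. Off $E$, we have $S\le Cn$. Finally, $\mathbb E\,\zeta_i(\vartheta^*)=0$. Together with (14), these facts prove (13).

*Step 5: conclusion.* The first $B_0$ steps change $\log\Lambda$ by at most $CB_0$. There are $O(\log n)$ blocks, so (12) and (13) give

$$
\mathbb E\log\Lambda_{N_*}\ge-C\mathcal D^{1/3}\log^3n.
$$

We now use the entropy inequality $\mathbb EZ\le\mathrm{KL}(\mathbb Q\|\mathbb P_\theta)+\log\mathbb E_\theta e^Z$ twice. With (6) and (11), it gives

$$
\mathbb E|\log\Lambda_\infty-\log\Lambda_{N_*}|\le C\mathcal D^{1/3}\log n.
$$

With $Z=\log\Lambda_\infty$, it gives

$$
\log R(\theta)\ge\mathbb E\log\Lambda_\infty-\mathrm{KL}(\mathbb Q\|\mathbb P_\theta)\ge-C\mathcal D^{1/3}\log^3n.\qquad∎
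$$

### A.5 Proof of Corollary 3.3

For the upper bound, integrate the upper bound on $R$ over $A$.

For the lower bound, the Lipschitz bound on $\psi_0$ gives $\max\pi_0\le Cn^d$. At least half of the posterior mass of $A$ lies where $\pi_0(\theta)\ge e^{-H}/(2\operatorname{vol}\Theta)$. On that set $D(\theta)\le H+C\log n$. Integrate the lower bound on $R$ over it. ∎

### A.6 Proof of Theorem 3.4

Use the model and data of Section 4.3. The derivative bounds hold by compactness. The bounded statistic $x+b'\mathbf e$ has as its mean the gradient of a function that is strongly convex on $\Theta$, which gives the total variation bound in Assumption 2.1.

For large $m_0$, the binomial term makes $\partial_{ii}\ell\le-1$ for every $i$. By the proof of Lemma 2.2(ii), all variational scales are at most $C/\sqrt n$, and $v\le C/n$.

Up to a constant, $f_n=\varphi(|\vartheta_\perp|)-2m_0\log\cosh(\vartheta_\parallel/2)$, where

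$$
\varphi(\rho)=\tfrac32\rho^2-\log\frac{1+e^{2\rho^2}}2-\log I_0(\rho)
$$

and $I_0$ is the modified Bessel function. Near zero, $\varphi(\rho)=\rho^2/4+O(\rho^4)$. For $\rho\ge3/2$, $\varphi(\rho)\le\log2-\rho^2/2<0$. So all maximisers have $\vartheta_\parallel=0$ and $c\le|\vartheta_\perp|<3/2$. In particular, $D(\theta)\asymp n$ for $|\theta|\le1/n$.

By Lemma A.1(a), there is a small constant $\gamma>0$ such that, on every path and for all $k\le\gamma n$, the location $m_k$ of $q_k$ satisfies $|m_k|\le1.6$ and $|(m_k)_\perp|\ge c$.

Fix such a $k$. We bound $\iota_k$ below by rotating the fit. Let $O_\alpha$ be the rotation through angle $\alpha$ about $\mathbf e$. Let $q^\alpha$ have location $O_\alpha m_k$ and the scales of $q_k$. Let $Z$ be a centred Gaussian vector with these scales, conditioned on $|Z|\le1/4$, and put

$$
h(\alpha)=\mathbb E_Z\,\psi_k(O_\alpha m_k+Z).
$$

Truncation errors are exponentially small, so $\mathcal L_k(q^\alpha)-\mathcal L_k^*=h(\alpha)-h(0)+O(1/n)$.

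Write $\psi_k(\vartheta)=T_k\cdot\vartheta+\psi_k^\circ(\vartheta)$. Here $T_k$ is the sum of the imputed $x$-components, and $\psi_k^\circ$ is rotation invariant with derivatives $O(n)$. Then

$$
h(\alpha)=T_k\cdot O_\alpha m_k+\mathbb E_Z\,\psi_k^\circ(m_k+O_{-\alpha}Z).
$$

Since $\mathbb EZ=0$ and $\mathbb E|Z|^2\le C/n$, we have $|h''|\le A_k:=C(1+|T_k|)$. Optimality of $q_k$ gives $h(-\alpha)\le h(0)+O(1/n)$. Consequently,

$$
h(\alpha)\ge h(0)-A_k\alpha^2-O(1/n).
$$

Let $\tilde x_{k+1}$ be the $x$-component of $Y_{k+1}$, and put $\chi_k=\tilde x_{k+1}\cdot(\mathbf e\times m_k)$. We have $q^\alpha(\ell_{k+1})=\ell_{k+1}(O_\alpha m_k)+O(1/n)$, and only the linear term of $\ell_{k+1}$ changes under rotation. Testing $\mathcal L_{k+1}$ at $q^\alpha$ gives

$$
\iota_k\ge\sup_\alpha(\alpha\chi_k-2A_k\alpha^2)-\frac Cn=\frac{\chi_k^2}{8A_k}-\frac Cn.
$$

Let $|\theta|\le1/n$. Then $\mathbb E_\theta[\chi_k^2\mid\mathcal F_k]\ge c$ and $|\mathbb E_\theta T_k|\le C$. By Azuma's inequality, outside an event of probability $Ce^{-cn^{1/3}}$,

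$$
\max_{k\le\gamma n}|T_k|\le n^{2/3}\qquad\text{and}\qquad\sum_{k\le\gamma n}\chi_k^2\ge cn.
$$

These bounds imply $\mathcal I\ge cn^{1/3}$. As $\mathcal I\ge0$ always, $\mathbb E_\theta e^{-2\mathcal I}\le Ce^{-cn^{1/3}}$. The Cauchy–Schwarz inequality and (9) now give $R(\theta)\le n^Ce^{-cn^{1/3}}$. ∎

### A.7 Proof of Theorem 3.5

Take $\Theta_0$ to be the set of points at distance at least $\kappa/2$ from $\partial\Theta$. It contains all the points considered.

**Part (i), upper bound.** At every good step, including $k=0$, Lemma A.2 shows that $\psi_k/n_k$ is peaked. By Lemma A.3, $G_0\le C$, and $v_k\le C/n$ at good steps. On $\{\tau=j\}$, (8) becomes

$$
\log\Lambda_\infty\le C+Cvj+X^{(j)}.
$$

For $v\le v_0$, the Cauchy–Schwarz inequality, Lemma A.4 and (5) give

$$
\mathbb E_\theta[\Lambda_\infty;\tau=0]\le C,\qquad \mathbb E_\theta[\Lambda_\infty;\tau\ge1]\le Ce^{-cn}.\tag{15}
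$$

**Part (i), lower bound.** By Jensen's inequality and (6), it suffices to show that

$$
\mathbb E_\theta\sum_{k<N_*}\|\log r_k\|_\infty\le C.
$$

Steps that are not good contribute $O(1)$, by (5). By Lemma A.3(b), a good step contributes at most $C(1/n+e^{-\Delta_k})$. It remains to bound the expected sum of $e^{-\Delta_k}$ over good steps.

Split $\{0,\dots,N_*-1\}$ into at most $C$ intervals, on each of which $F_{k/n_k}$ is within $\varepsilon$ of one function $F_t$ in $C^2$. Fix an interval. Let $z_j$ be the peaks of this $F_t$, and let $U_j$ be the balls of Lemma A.2, with $\rho\le\kappa/(4M)$. The heights $h_{j,k}=\max_{U_j}\psi_k$ satisfy, on every path,

$$
|h_{j,k+1}-h_{j,k}-\ell(Y_{k+1},z_j)|\le M\rho.\tag{16}
$$

For $i\ne j$, regularity shows that one of the processes $S_k=\pm(h_{i,k}-h_{j,k})$ has bounded increments with conditional mean at least $\kappa/2$. Apply Azuma's inequality from its first visit to a given unit interval. The probability that it lies in the same unit interval $l$ steps later is at most $Ce^{-cl}$.

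The expected number of visits to each unit interval is therefore at most $C$, and so $\mathbb E_\theta\sum_ke^{-|S_k|}\le C$. At good steps, $e^{-\Delta_k}\le\sum_{i<j}e^{-|h_{i,k}-h_{j,k}|}$. Summing over pairs and over the time intervals proves the claim.

**Part (ii).** For every $t$, the function $(1-t)f_n+tK_z$ is $c$-peaked at $z$ alone. If $|\theta-z|$ is at most a small constant, (1) and Lemma A.2 show that $\theta$ is regular, with a smaller constant, and that every good step is settled.

Let $X$ be the sum in Lemma A.4 over all good steps. Then $|\log\Lambda_\infty-X|\le C\tau$. Put $\eta=|\theta-z|+n^{-1/2}$, and note that $|\nabla f_n(\theta)|\le M|\theta-z|$. Jensen's inequality gives

$$
\log R(\theta)\ge\mathbb E_\theta X-C\,\mathbb E_\theta\tau\ge-\log\mathbb E_\theta e^{-X}-Ce^{-cn}\ge-C\eta.
$$

If $v\le v_0$, then (15) gives $R(\theta)\le\mathbb E_\theta e^X+Ce^{-cn}\le e^{C\eta}$.

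The lower bound alone yields

$$
\mathrm{TV}(\Pi_\infty,\pi_0)=\int(1-R)_+\,d\pi_0\le C\int(|\theta-z|+n^{-1/2})\,\pi_0(d\theta)\le Cn^{-1/2}.\qquad∎
$$

### A.8 Proof of Theorem 3.7

In this proof and the next, constants may also depend on $f$ and on the finite $h_j$.

**Late steps are negligible.** Fix $j$ with $h_j>-\infty$, a sequence $\theta_n\to z_j$, and horizons $N\to\infty$, where $N=\infty$ is allowed. We show that, for every $\eta>0$,

$$
\lim_{k_0\to\infty}\limsup_{n\to\infty}\ \mathbb P_{\theta_n}\big(|\log\Lambda_N-\log\Lambda_{k_0}|>\eta\big)=0.\tag{17}
$$

This part does not use the absence of ties.

Choose a small radius $\rho$, then a small $\gamma>0$, and then $\varepsilon$. At good steps $k\le\gamma n$, the function $\psi_k/n_k$ is close to $f$, so it is peaked with one peak in each $U_i$. At good steps $k>\gamma n$, it is close to $(1-t)f+tK_{z_j}$ with $t=k/n_k$. The latter function is $c\gamma$-peaked at $z_j$ alone.

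By (16) and (1), for each $i\ne j$ the difference $h_{j,k}-h_{i,k}$ starts above $-C$ and has bounded increments with conditional mean at least $c$. With probability at least $1-Ce^{-ck_0}-o(1)$, therefore, all steps are good and peak $j$ leads by at least $ck$ at every step $k\ge k_0$.

On this event, Lemma A.3(b) shows that the steps $k_0\le k<C\log n$ contribute $O(e^{-ck_0}+n^{-1}\log n)$ to $\log\Lambda$. All later steps are settled. Since $\nabla f_n(\theta_n)\to0$, Lemma A.4 with $a=\pm1$ shows that their contribution tends to zero in probability. This proves (17).

**Early steps follow the leader process.** Fix $k$ and $Y_{1:k}$, and let $\tilde z_i$ be the peaks of $\psi_k$. Then

$$
\psi_k(\tilde z_i)-\max\psi_0\to h_i+\sum_{l\le k}\ell(Y_l,z_i).
$$

By Lemma A.3(a), the optimal fit has $m=\tilde z_i+O(n^{-1/2})$ for some $i$, and scales of order $n^{-1/2}$. Uniformly over such parameters, the ELBO equals

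$$
\psi_k(\tilde z_i)-\frac n2(m-\tilde z_i)^\top H_i(m-\tilde z_i)+\sum_{l=1}^d\Big\{\log s_l-\frac n2(H_i)_{ll}s_l^2\Big\}+\text{const}+o(1).
$$

Up to a term free of $i$, its maximum is $a_i+\sum_{l\le k}\ell(Y_l,z_i)+o(1)$. Hence $\tilde p_k\to p(\cdot\mid z_{j_k})$ whenever the leader is unique. Laplace's method gives the limit of $Z_k/Z_0$. Thus, almost everywhere,

$$
\Lambda_k\to\Lambda_k^*:=\frac{\prod_{l<k}p(Y_{l+1}\mid z_{j_l})}{\sum_iw_i\prod_{l\le k}p(Y_l\mid z_i)}.
$$

**The limiting weights.** At step $l$, the leading score increases by at least $\ell(Y_{l+1},z_{j_l})$. Therefore

$$
\prod_{l<k}p(Y_{l+1}\mid z_{j_l})\le\max_i\Big\{e^{a_i-\max a}\prod_{l\le k}p(Y_l\mid z_i)\Big\}.\tag{18}
$$

So $\Lambda_k^*$ is a bounded martingale under $\sum_iw_i\mathbb P_{z_i}$. Its limit $\Lambda_\infty^*$ is the density of the leader process with respect to that mixture.

Under $\mathbb P_{z_j}$, the leader is eventually $j$, and the $j$th term dominates the denominator of $\Lambda_k^*$. Hence $W_j=w_j\mathbb E_{z_j}\Lambda_\infty^*$ and $\sum_jW_j=1$. Together with (18), the same facts give $0<w_j\Lambda_\infty^*\le e^{a_j-\max a}$ almost surely under $\mathbb P_{z_j}$. This proves the bounds on $W_j$.

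**Conclusion.** For fixed $k$, the law of $Y_{1:k}$ under $\mathbb P_{\theta_n}$ converges in total variation to its law under $\mathbb P_{z_j}$. With (17), this shows that $\Lambda_\infty$ under $\mathbb P_{\theta_n}$ converges in distribution to $\Lambda_\infty^*$ under $\mathbb P_{z_j}$. By Fatou's lemma,

$$
\liminf_nR(\theta_n)\ge W_j/w_j\qquad\text{for every sequence }\theta_n\to z_j.
$$

The law $\pi_0(\cdot\mid U_j)$ concentrates at $z_j$, and $\pi_0(U_j)\to w_j$. By Proposition 3.1, the positive part of $\sum_jW_j\pi_0(\cdot\mid U_j)-\Pi_\infty$ therefore has mass $o(1)$. Both are probability measures, so their total variation distance tends to zero. ∎

### A.9 Proof of Theorem 3.8

Let $\bar{\mathbb P}$ be the law of $(\theta,Y_{1:N})$ when $\theta\sim\pi_0$ and the $Y_k$ are i.i.d. from $P_\theta$. Its density with respect to the law of one VPR path and its terminal draw is

$$
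\bar\omega=\frac\omega{Z_0}=\frac{\pi_N(\theta)}{q_N(\theta)\Lambda_N}.
$$

In particular, $\bar\omega$ has mean one under the latter law.

At a point with weight $\bar\omega$, the selected pair has density

$$
\mathbb E\,\frac L{\bar\omega+\bar\omega_2+\dots+\bar\omega_L}\ \ge\ \frac L{\bar\omega+L-1}\ \ge\ 1-\frac{\bar\omega}L
$$

with respect to $\bar{\mathbb P}$. Here the expectation is over the other $L-1$ paths, and the first inequality is Jensen's. Hence

$$
\mathrm{TV}(\Pi_{N,L},\pi_0)\le\bar{\mathbb E}\min(1,\bar\omega/L).
$$

It remains to show that $\bar\omega$ is bounded in probability under $\bar{\mathbb P}$ as $n\to\infty$. By Laplace's method, it suffices to prove this under $\mathbb P_{\theta_n}$ for every sequence $\theta_n$ within $O(n^{-1/2})$ of the $j$th peak of $\psi_0$, where $h_j>-\infty$.

Since $|\log\Lambda_{k_0}|\le Ck_0$, (17) shows that $1/\Lambda_N$ is bounded in probability.

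The proof of (17) also shows that, with probability tending to one, $\psi_N/n_N$ is peaked and peak $j$ has a lead tending to infinity. Moreover,

$$
|\nabla\psi_N(\theta_n)|\le|\nabla\psi_0(\theta_n)|+|\nabla\xi_N(\theta_n)|=O_p(\sqrt{n_N}).
$$

By Lemmas A.2 and A.3(a), the location of $q_N$ is within $O_p(n_N^{-1/2})$ of $\theta_n$, its scales are of order $n_N^{-1/2}$, and $\pi_N\le Cn_N^{d/2}$. Thus $\pi_N(\theta_n)/q_N(\theta_n)$ is bounded in probability, and so is $\bar\omega$. ∎
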